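# On the Hardness of Approximation in Hierarchical Overlapping Clustering

Claude

*Autonomous unpublished manuscript*

**Summary.** We study the fitting of a dissimilarity on $n$ objects by a pyramid (a Robinson dissimilarity) and by a $k$-ultrametric, with the sum of absolute deviations as the error. For every $\varepsilon>0$, pyramid fitting is NP-hard to approximate within $5/4-\varepsilon$, even when the number of distinct input values is bounded in terms of $\varepsilon$. For every fixed $k\ge2$, fitting by a $k$-ultrametric is NP-hard to approximate within $2^{\log^{1-\varepsilon}n}$, even with three positive input values. If objects carry multiplicities written in binary, a constant-factor approximation for pyramid fitting would give one for Min UnCut.

## I. Introduction

A hierarchy of disjoint clusters is described by an ultrametric. Two classical models let clusters overlap: the $k$-ultrametrics of Jardine and Sibson [13] and the pyramids of Diday [9]. Křivánek [15] proved that it is NP-complete to decide whether some pyramid fits a given dissimilarity within a given total absolute error. He also showed that recognizing $k$-ultrametrics is intractable when $k$ is part of the input. Barthélemy and Brucker [2] proved NP-hardness of exact fitting for several overlapping models, including that of Jardine and Sibson.

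These results leave open whether nearly optimal fits can be found efficiently. For ultrametrics, a constant-factor approximation exists [8]. For Robinson dissimilarities under the *maximum* error, factor 16 is attainable [7] and factors below $3/2$ are NP-hard [6]. For the total error considered in [15], we know of no published inapproximability bound for pyramids.

Our main result, Theorem 2, strengthens Křivánek's NP-completeness theorem to hardness of approximation within every factor below $5/4$. The same construction gives Theorem 3, a reduction from Min UnCut to the problem with binary multiplicities. Theorem 1 shows that, unless P = NP, the constant-factor approximation for ultrametrics extends to no fixed $k\ge2$.

The work closest to Theorem 1 is that of Bliznets, Cygan, Komosa and Pilipczuk [3]. They relate Min Horn Deletion to destroying induced copies of $K_{k+2}-e$ by edge deletions, for $k\ge3$. Our theorem allows errors in both directions and includes $k=2$. Its simulation of a circuit by a "two neighbours" rule is in the spirit of Chen [4]. The test and the Fourier analysis in Lemma 1 follow Håstad's method [12]. The main new ingredient is Lemma 2, which stores truth values on the two sides of a cluster.

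## II. Background

A *dissimilarity* on a set $X$ of $n$ objects is a symmetric nonnegative function $d$ with $d(x,y)=0$ exactly when $x=y$. The *error* of a fit $r$ is
$$\|d-r\|=\sum_{\{x,y\}}|d(x,y)-r(x,y)|,$$
summed over unordered pairs.

A dissimilarity $r$ is a *$k$-ultrametric* if, for all $x,y$ and all $k$-element sets $S\subseteq X$,
$$r(x,y)\le\max\{r(a,b):a\in S\cup\{x,y\},\ b\in S\}.$$
The *threshold graph* of $r$ at $\theta$ joins distinct $x,y$ when $r(x,y)\le\theta$. Thus $r$ is a $k$-ultrametric if and only if no threshold graph contains an induced $K_{k+2}-e$, the complete graph on $k+2$ vertices with one edge removed. The graph $K_4-e$ is the *diamond*.

A dissimilarity $r$ is *Robinson* if $X$ has a linear order, called *compatible*, such that $r(x,z)\le r(x,y)$ whenever $z$ lies between $x$ and $y$. A compatible order can be found in polynomial time [5]. We identify an integer-indexed *pyramid* with the integer-valued Robinson dissimilarity it induces [9, 15]. Its *height* is its number of distinct positive values.

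We consider the following problems.

**Problem $\mu_k$** ($k$ fixed). *Instance:* a dissimilarity $d$. *Task:* find a $k$-ultrametric $r$ minimizing $\|d-r\|$.

**Problem $\pi$.** *Instance:* a dissimilarity $d$. *Task:* find a pyramid $r$ minimizing $\|d-r\|$. In the variant $\pi_{\le i}$, the height must be at most $i$.

**Problem $\pi^*$.** *Instance:* a dissimilarity $d$ and positive integer multiplicities $w(x)$, written in binary. *Task:* find a pyramid $r$ minimizing
$$\|d-r\|_w=\sum_{\{x,y\}}w(x)w(y)\,|d(x,y)-r(x,y)|.$$

Every fit we construct is integer-valued, and every lower bound holds for real-valued fits. The results therefore hold under either convention.

Theorems 1 and 2 rest on the following known facts.

**(A)** (Dinur and Safra [10].) The *weight* of a truth assignment is its number of true inputs. For every $\varepsilon>0$, it is NP-hard to approximate the minimum weight of a satisfying assignment of a monotone formula of size $\ell$ within $2^{\log^{1-\varepsilon}\ell}$.

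**(B)** (The PCP theorem [1] and parallel repetition [17], applied to the problem 3SAT-5 of [11].) There is a constant $\gamma\in(0,1)$ such that the following problem is NP-hard for every fixed integer $t\ge1$. We are given:

- a simple bipartite graph whose left vertices have degree $5^t$ and whose right vertices have degree $3^t$;
- label sets $A$ and $B$ of sizes $2^t$ and $7^t$, for the left and right vertices respectively;
- a surjection $\sigma_e:B\to A$ for each edge $e$.

A labelling satisfies $e$ if $\sigma_e$ maps the label of its right end to that of its left end. The task is to distinguish instances in which some labelling satisfies all edges from those in which every labelling satisfies at most a fraction $\gamma^t$.

## III. Results

**Theorem 1.** *For every fixed $k\ge2$ and $0<\varepsilon<1$, it is NP-hard to approximate $\mu_k$ within $2^{\log^{1-\varepsilon}n}$. This holds even when $d$ has only three positive values, all integers of size $O(n^2)$.*

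*Proof.* Take a monotone formula without constants. View it as a circuit with one node for each input and with binary AND and OR gates. Let $\tau\ge1$ be the minimum weight of a satisfying assignment.

*A graph.* We build a graph $\Gamma$. Each node of the circuit is represented by two nonadjacent vertices, its *copies*. An *arrow* from a vertex $a$ to a node consists of two new *middle* vertices, each adjacent to $a$ and to both copies of that node.

- From each copy of an AND gate, draw an arrow to each of its two predecessors.
- Join each copy of an OR gate to two new *choice* vertices. Draw an arrow from the first to one predecessor, and from the second to the other.

Let $q$ be the number of vertices so far, and put $M=12q^2$. Attach $q$ pendant vertices to each copy of each input. Add isolated vertices to obtain a set $Q$ of exactly $M$ vertices. Finally, add a set $R$ of $M$ vertices, each adjacent just to the two copies of the output node. The graph $\Gamma$ on $Q\cup R$ has no triangle.

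Call $U\subseteq Q\cup R$ *sheltered* if each vertex of $U$ has at most one $\Gamma$-neighbour outside $U$. We need two properties.

(a) *There is a sheltered set $U\supseteq R$ with $|U\cap Q|\le3q\tau$.*

Fix a satisfying assignment of weight $\tau$. Let $U$ consist of $R$, the copies of true nodes, their pendant vertices, and all middle and choice vertices whose arrows point to true nodes. Only two kinds of vertex in $U$ can have a neighbour outside $U$. A middle vertex may miss the source of its arrow, and a copy of an OR gate may miss one choice vertex. So $U$ is sheltered, and $|U\cap Q|\le q+2q\tau\le 3q\tau$.

(b) *A sheltered set $U$ containing a copy of the output yields a satisfying assignment of weight at most $|U\cap Q|/q$.*

Mark the nodes that have a copy in $U$. If the source of an arrow lies in $U$, so does one of its middle vertices, and hence its target is marked. Thus a marked AND gate has both predecessors marked, and a marked OR gate has at least one. Setting the marked inputs true therefore satisfies the formula. Each marked input contributes a copy and at least $q-1$ pendant vertices to $U\cap Q$, which gives the bound.

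*The dissimilarity.* Let $X=Q\cup R\cup Z$, where $Z$ consists of $k-2$ new objects, and let $L=M^2$. For distinct $x,y$ put
$$d(x,y)=\begin{cases}1&\text{if }xy\in E(\Gamma)\text{ or }\{x,y\}\cap Z\ne\emptyset,\\ L&\text{for all other pairs inside }Q,\\ L+1&\text{otherwise.}\end{cases}$$
Suppose that in some graph on $X$ every vertex of $Z$ is adjacent to all other vertices. Then this graph has an induced $K_{k+2}-e$ if and only if its restriction to $Q\cup R$ has an induced diamond.

*A good fit.* Take $U$ from (a). Obtain $r$ from $d$ by raising to $L+1$ every value $L$ on a pair that meets $U$. The nontrivial threshold graphs of $r$, restricted to $Q\cup R$, are $\Gamma$ and the union of $\Gamma$ with a clique on $Q\setminus U$. The first has no triangle. Since $U$ is sheltered, every triangle of the second lies within that clique. Neither has an induced diamond, so $r$ is a $k$-ultrametric. Its error is at most $3q\tau M$.

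*Decoding a fit.* Let $r$ be any $k$-ultrametric, with error $E$. We find in polynomial time a satisfying assignment of weight at most $3E/(qM)$. If $E\ge M^2/32$, the all-true assignment suffices, because its weight is at most $q$.

Assume $E<M^2/32$. Then $r<L$ wherever $d=1$. For $\theta$ uniform in $[L,L+1)$, the threshold graphs of $d$ and $r$ differ in at most $E$ pairs on average. Choose a threshold at which they differ in at most $E$ pairs, and let $H$ be the threshold graph of $r$ restricted to $Q\cup R$. Then $H$ contains $\Gamma$ and has no induced diamond. It differs in at most $E$ pairs from the union of $\Gamma$ with a clique on $Q$.

Call a vertex of $Q$ *good* if it is nonadjacent in $H$ to at most $M/4$ other vertices of $Q$. At most $8E/M<M/4$ vertices of $Q$ are not good, so some two good vertices are adjacent. Let $C$ consist of these two vertices and all their common neighbours. Then $|C\cap Q|\ge M/2$.

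As $H$ has no induced diamond, $C$ is a maximal clique, and every vertex outside $C$ has at most one neighbour in $C$. Hence $U=(Q\cup R)\setminus C$ is sheltered.

If both copies of the output were in $C$, then $R\subseteq C$. This would give $E\ge M(M/2-2)\ge M^2/32$, a contradiction. So (b) applies to $U$. Each vertex of $U\cap Q$ is nonadjacent to at least $M/2-1\ge M/3$ vertices of $C\cap Q$. Therefore $|U\cap Q|\le3E/M$, which gives the required assignment.

Thus a factor-$\alpha$ approximation for $\mu_k$ gives a satisfying assignment of weight at most $9\alpha\tau$. Since $n=O(\ell^2)$ for a formula of size $\ell$, the theorem follows from (A) with $\varepsilon/2$ in place of $\varepsilon$. ∎

For pyramids we use an intermediate problem. A *separation system* consists of variables, partitioned into *groups*, and a list of $m\ge1$ clauses, with repetitions allowed.

- A *term* is an ordered pair $(i,j)$ of distinct variables from one group. An assignment $\xi$ of signs $\pm1$ to the variables satisfies it if $\xi_i\ne\xi_j$.
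- A *clause* is either a single term or the disjunction of two terms from different groups.

The system is *$\Delta$-bounded* if each group has at most $\Delta$ variables and meets at most $\Delta$ clauses. Given a linear order of the groups, a two-term clause is *distant* if its two groups are not consecutive. We write:

- $u$ for the minimum number of violated clauses over all assignments;
- $m_2$ for the number of two-term clauses;
- $m'$ for the minimum number of distant clauses over all orders of the groups.

**Lemma 1.** *For every $0<\varepsilon<1/4$ there is a $\Delta$ such that it is NP-hard to distinguish $u\le\varepsilon m$ from $u\ge(1/4-\varepsilon)m$ in $\Delta$-bounded systems with $m_2=m$ and $m'\ge(1-\varepsilon)m$.*

*Proof.* Put $\rho=1/\lceil1/\varepsilon\rceil$. Take an instance of (B), with $t$ to be chosen below. A left vertex $v$ gives a group of variables $(v,f)$, $f\in\{\pm1\}^A$. A right vertex $v'$ gives a group of variables $(v',g)$, $g\in\{\pm1\}^B$.

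Choose independently and uniformly an edge $e=vv'$, vectors $f,h\in\{\pm1\}^A$, and a vector $g\in\{\pm1\}^B$. Also choose $\eta\in\{\pm1\}^B$ with independent coordinates, each equal to $-1$ with probability $\rho$. With products taken coordinatewise, put $g'=-g\,(h\circ\sigma_e)\,\eta$ and form the clause
$$\xi(v,f)\ne\xi(v,fh)\quad\text{or}\quad\xi(v',g)\ne\xi(v',g').\tag{1}$$

Suppose a labelling $\lambda$ satisfies every edge. Set $\xi(v,f)=f(\lambda(v))$ and $\xi(v',g)=g(\lambda(v'))$. Then (1) fails only if $h(\lambda(v))=1$ and $\eta(\lambda(v'))=-1$. This has probability $\rho/2$.

Now suppose every labelling satisfies at most a fraction $\gamma^t$ of the edges, and let $\xi$ be any assignment. Fix $e=vv'$, and write $F=\xi(v,\cdot)$ and $G=\xi(v',\cdot)$. The conditional probability $P_e$ that (1) fails satisfies
$$4P_e=\mathbb E\,[(1+F(f)F(fh))(1+G(g)G(g'))].$$

Expand $F$ and $G$ in the characters $\chi_\alpha(f)=\prod_{a\in\alpha}f(a)$. For $\beta\subseteq B$, let $\beta^\circ\subseteq A$ be the set of labels with an odd number of $\sigma_e$-preimages in $\beta$. For fixed $h$,
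$$\mathbb E_f[F(f)F(fh)]=\sum_\alpha\hat F_\alpha^2\chi_\alpha(h),$$
$$\mathbb E_{g,\eta}[G(g)G(g')]=\sum_\beta\hat G_\beta^2(-1)^{|\beta|}(1-2\rho)^{|\beta|}\chi_{\beta^\circ}(h).$$
Since $|\beta^\circ|\equiv|\beta|\pmod2$, both expressions have nonnegative mean over $h$. In the mean of their product, only sets $\beta$ of odd size contribute negatively. Hence
$$4P_e\ge1-S_e,\qquad S_e=\sum_{|\beta|\text{ odd}}\hat F_{\beta^\circ}^2\hat G_\beta^2(1-2\rho)^{|\beta|}.$$

Label each vertex independently as follows. Pick a set with probability equal to its squared Fourier coefficient in that vertex's function, and then pick a uniform element of the set. If the set is empty, use any label.

Suppose the sets picked at $v'$ and $v$ are $\beta$ and $\beta^\circ$, with $|\beta|$ odd. Then $\beta^\circ$ is nonempty and each of its elements has a preimage in $\beta$. So $e$ is satisfied with conditional probability at least
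$$1/|\beta|\ge2\rho(1-2\rho)^{|\beta|}.$$
Thus $e$ is satisfied with probability at least $2\rho S_e$, and the mean of $S_e$ over the edges is at most $\gamma^t/(2\rho)$. It follows that (1) fails with probability at least $1/4-\gamma^t/(8\rho)$.

List the clauses (1) with multiplicities proportional to their probabilities. This takes the same constant number of clauses for each edge, say $m_0$ in total. Discard the clauses with $fh=f$ or $g'=g$. Because $\sigma_e$ is onto, each of these events holds for at most one $h$ once the other choices are fixed. The discarded fraction is therefore at most $\kappa=2^{1-2^t}\le1/2$.

What remains is a separation system with $m_0/2\le m\le m_0$. It is $\Delta$-bounded for some $\Delta$ depending only on $t$ and $\rho$. In the first case, $u\le\rho m_0/2\le\varepsilon m$. In the second,
$$u\ge\bigl(1/4-\gamma^t/(8\rho)-\kappa\bigr)m_0.$$
In any order of the groups, a right vertex is consecutive with at most two of its $3^t$ neighbours. Hence $m-m'\le2\cdot3^{-t}m_0\le4\cdot3^{-t}m$. A sufficiently large constant $t$ gives all the stated bounds. ∎

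**Lemma 2.** *Given a $\Delta$-bounded separation system and an integer $K\ge2$, put $N=K^{5\Delta}$. In time polynomial in the size of the system, $\Delta$ and $\log K$, one can construct an instance $(X,d,w)$ of $\pi^*$ with the following properties.*

1. *All multiplicities are at most $K^{3\Delta+1}$. The dissimilarity $d$ has at most $3\Delta+2$ positive values. They are integers not exceeding $2mN+1$, and they include $1$.*
2. *Every real-valued Robinson dissimilarity $r$ satisfies $\|d-r\|_w\ge N(m'+u)$.*
3. *Some pyramid $r$, taking only values of $d$, satisfies*
$$\|d-r\|_w\le N\Bigl(m_2+u+\frac{9m}{K-1}\Bigr).$$

*Proof.* Colour the clauses greedily with colours $1,\dots,2\Delta$ so that clauses meeting a common group have different colours. The set $X$ has three kinds of objects. We refer to their multiplicities as weights.

- **Variables.** Within each group, the variables receive distinct weights from $K^{2\Delta+1},\dots,K^{3\Delta}$.
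- **Centres.** Each group has a centre of weight $K^{3\Delta+1}$. A group together with its centre is a *core*.
- **Leaves.** A clause $e$ has one leaf $p_e$, and one further leaf $b_{e,T}$ for each of its terms $T$. All leaves of a clause of colour $a$ have weight $K^a$.

For each term $T=(i,j)$ of a clause $e$, call the pairs $\{p_e,i\}$ and $\{b_{e,T},j\}$ *links*. A leaf has at most one link into any core. A variable is linked to at most one leaf of any clause.

For distinct $x,y$, define
$$s(x,y)=\begin{cases}2mN&\text{if }x,y\text{ lie in the same core},\\ N/(w(x)w(y))&\text{if }\{x,y\}\text{ is a link},\\0&\text{otherwise,}\end{cases}$$
and put $d(x,y)=2mN+1-s(x,y)$. The values of $s$ on links lie among $K^0,\dots,K^{3\Delta-2}$. This proves property 1.

*The lower bound.* Fix a Robinson dissimilarity $r$ and a compatible order, and write $D=|d-r|$. If $z$ lies strictly between $x$ and $y$, then $r(x,z)\le r(x,y)$, and so
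$$D(x,y)+D(x,z)\ge s(x,y)-s(x,z).\tag{2}$$

Suppose some core is not an interval. Then an object $z$ outside it lies between two of its members $x,y$. At most one of these is linked to $z$, so we may assume $s(x,z)=0$. By (2), the error is at least $2mN\ge N(m'+u)$.

We may therefore assume that all cores are intervals. This orders the groups. Put $\xi_i=-1$ if the variable $i$ lies to the left of its centre, and $\xi_i=1$ otherwise.

Consider a link $\{p,y\}$, where $p$ is a leaf and $y$ is a variable. Call it *blocked* if a centre, or another leaf of the same clause, lies strictly between $p$ and $y$.

If a centre $c$ lies between them, then $s(p,c)=0$ and $w(c)\ge2w(y)$. By (2),
$$w(p)w(y)D(p,y)+\tfrac12w(p)w(c)D(p,c)\ge N.\tag{3}$$
If another leaf $z$ of the clause lies between them, then $s(z,y)=0$ and $w(z)=w(p)$. By (2),
$$w(p)w(y)D(p,y)+w(z)w(y)D(z,y)\ge N.\tag{4}$$

Choose one such inequality for each blocked link and add them. A link occurs only in its own inequality. A pair $\{p,c\}$ occurs at most twice, because $p$ has at most two links. A pair $\{z,y\}$ occurs at most once, because $y$ and the clause of $z$ determine $p$. Thus $\|d-r\|_w$ is at least $N$ times the number of blocked links.

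Blocked links arise in two ways.

*Every violated term has a blocked link.* Let $T=(i,j)$ be a violated term of $e$, say with $i$ and $j$ both to the left of their centre. If the centre blocks neither link, then $p_e$ and $b_{e,T}$ also lie to its left. They therefore lie to the left of the whole core. The leaf nearer to the core then blocks the link of the other.

*Every distant clause has a blocked link.* The centre of a third group lies between the two variables linked to $p_e$. It therefore lies between $p_e$ and one of them.

A violated two-term clause thus has at least two blocked links. A violated one-term clause has at least one, and so does a satisfied distant clause. Summing over the clauses gives
$$\|d-r\|_w\ge N\bigl(m'+\#\{\text{clauses violated by }\xi\}\bigr).\tag{5}$$
This proves property 2.

*The upper bound.* Take an assignment $\xi$ violating $u$ clauses. *Keep* the links of all leaves $b_{e,T}$. For each satisfied clause $e$, choose one satisfied term and keep the corresponding link of $p_e$. *Drop* all other links. Exactly $m_2+u$ links are dropped and at most $3m$ are kept. Each leaf has at most one kept link.

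For each group, arrange a segment as follows. Place the variables of sign $-1$ to the left of the centre and those of sign $+1$ to its right, with weights increasing *towards* the centre. Beyond the variables on each side, place the leaves joined to them by kept links, with weights increasing *away from* the centre. Each leaf without a kept link forms a segment by itself. Concatenate all segments.

The objects on one side of a centre within its segment have distinct weights. Indeed, two leaves of equal weight in one segment belong to the same clause, by the colouring. They are then $p_e$ and $b_{e,T}$ for a satisfied term $T$, so they lie on opposite sides.

Call a pair inside one core a *core pair*. For distinct $x,y$, let $s'(x,y)$ be the largest value $s(a,b)$ over all kept links and core pairs $\{a,b\}$ whose closed interval contains both $x$ and $y$. If there is no such pair, let $s'(x,y)=0$. Put $r(x,y)=2mN+1-s'(x,y)$.

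Enlarging an interval cannot increase $s'$, so $r$ is a pyramid. It takes only values of $d$. Core pairs have no error. The ends of a dropped link lie in different segments, so its weighted error is exactly $N$.

Every remaining pair has $s'\ge s$. If the inequality is strict, the pair lies in the interval of a kept link $\{p,y\}$ other than itself, and its deviation is at most $s(p,y)$. Charge its error to that link.

Fix a kept link $\{p,y\}$ with leaf $p$, and put $\delta=1/(K-1)\le1$. The weights of the objects strictly between $p$ and $y$ are distinct powers of $K$ smaller than $w(y)$, so they sum to at most $\delta w(y)$. The leaves among these objects are lighter than $p$, so their weights sum to at most $\delta w(p)$.

Each pair charged to $\{p,y\}$ contains a leaf. The sum of the products of weights over these pairs is therefore at most
$$w(p)\cdot\delta w(y)+\delta w(p)\cdot(1+\delta)w(y)\le3\delta\,w(p)w(y).$$
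Here the first summand covers the pairs containing $p$, and the second covers the others. Multiplying by $s(p,y)$ bounds the charge by $3\delta N$. Summing over at most $3m$ kept links proves property 3. ∎

**Theorem 2.** *For every $0<\varepsilon<1/4$ there is an integer $h$ such that the following problem is NP-hard. Given a number $E>0$ and an integer dissimilarity $d$ on $n$ objects with at most $h$ positive values, all of size $O_\varepsilon(n)$, distinguish between these cases:*

- *some pyramid of height at most $h$ has error at most $E$;*
- *every real-valued Robinson dissimilarity has error greater than $(5/4-\varepsilon)E$.*

*In particular, it is NP-hard to approximate $\pi$ within $5/4-\varepsilon$. The same holds for $\pi_{\le i}$ for every $i\ge h$.*

*Proof.* Choose a rational $\zeta\in(0,1/4)$ with
$$\frac{5/4-2\zeta}{1+2\zeta}>\frac54-\varepsilon.$$
Take a system from Lemma 1 with parameter $\zeta$. Apply Lemma 2 with $K=1+\lceil9/\zeta\rceil$ to obtain $(X,d,w)$. The numbers $\Delta$, $K$ and $N$ depend only on $\varepsilon$.

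Replace each object $x$ by $w(x)$ copies. Define $\tilde d$ to be $1$ between distinct copies of one object, and $d(x,y)$ between copies of distinct objects $x,y$. This multiplies the number of objects by at most a constant. Since there are at least $m$ objects, $\tilde d$ has the stated form with $h=3\Delta+2$.

A pyramid $r$ on $X$ extends to the copies by the same rule. The extension $\tilde r$ is Robinson, as is seen by placing the copies of each object consecutively. Moreover, $\|\tilde d-\tilde r\|=\|d-r\|_w$.

Conversely, let $\tilde r$ be any Robinson dissimilarity on the copies. Choose one copy of each object, independently and uniformly. Restricting $\tilde r$ to these gives a Robinson dissimilarity $r$ on $X$. A given pair of copies of distinct objects $x,y$ is chosen with probability $1/(w(x)w(y))$. Therefore
$$\mathbb E\,\|d-r\|_w\le\|\tilde d-\tilde r\|.$$
Both bounds of Lemma 2 thus carry over to the unweighted instance $\tilde d$.

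Put $E=(1+2\zeta)mN$. If $u\le\zeta m$, property 3 gives a pyramid of height at most $h$ with error at most $E$. If $u\ge(1/4-\zeta)m$, property 2 shows that every Robinson fit has error at least
$$N\bigl((1-\zeta)m+(1/4-\zeta)m\bigr)=(5/4-2\zeta)mN>(5/4-\varepsilon)E.\qquad∎$$

Bounded groups were needed only to keep the multiplicities and the number of values small. With binary multiplicities, one group can hold an entire graph. Recall that *Min UnCut* asks for a 2-colouring of the vertices of a graph with the fewest monochromatic edges.

**Theorem 3.** *If $\pi^*$ has a polynomial-time approximation algorithm with factor $C$, then Min UnCut has one with factor $2C$.*

*Proof.* Bipartite graphs can be handled directly, so assume that the optimum $u$ is at least $1$. Let the vertices of the graph form one group, and let each of its $m$ edges be a one-term clause. Then $m_2=m'=0$.

Apply Lemma 2 with $K=9m+1$ and with $\Delta$ equal to the larger of the numbers of vertices and edges. All numbers have polynomially many bits. By property 3, the optimum error is at most $N(u+1)\le2Nu$. The algorithm therefore returns a fit with error at most $2CNu$.

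Compute a compatible order. If the core is an interval, (5) shows that colouring each vertex by its side of the centre leaves at most $2Cu$ monochromatic edges. Otherwise the error is at least $2mN$. Then $m\le Cu$, and any colouring suffices. ∎

Min UnCut is NP-hard to approximate within every constant factor under the Unique Games Conjecture [14]. The recent preprint [16] states this hardness unconditionally. Given either, Theorem 3 shows that $\pi^*$ has no polynomial-time constant-factor approximation unless P = NP. Theorems 1 and 2 use neither result.

## IV. Concluding remarks

Theorem 1 and [8] settle for which $k$ the problem $\mu_k$ has a polynomial-time constant-factor approximation. Unless P = NP, this happens exactly when $k=1$.

For pyramids the corresponding question is not settled here. The multiplicities in Theorem 3 are exponentially large, so that theorem does not transfer to $\pi$. We do not know whether $\pi$ has a constant-factor approximation, or whether $5/4$ is the best possible hardness factor. The height in Theorem 2 also grows as $\varepsilon$ decreases. It would be interesting to determine the approximation threshold at small fixed heights, beginning with height two.
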